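# Linear Preference Elicitation under Persistent Errors: Query Bounds Independent of the Number of Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for interactive preference elicitation under noise usually rely on repeating a query until its errors average out. This fails if the user gives the same answer each time. We consider an explicit list of alternatives in $[0,1]^p$ and a user with a weighted-average utility function. The user has one fixed answer for each pair of alternatives. Answers to different pairs are wrong independently, each with probability at most a known constant $\rho<1/2$.

We give a randomised polynomial-time algorithm that never repeats a query. With probability at least $1-\delta$, only $O(\log(1/\delta))$ alternatives beat its recommendation by more than $\varepsilon$. Writing $L=\lceil\log_2(2p/\varepsilon)\rceil$, the expected number of queries is $O\big(pL(\log(1/\delta)+L\log(pL))\big)$, whatever the number of alternatives.

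For $\rho>0$, $p\ge3$ and small $\varepsilon\le1/p$, we prove two matching lower bounds. The allowance of $O(\log(1/\delta))$ better alternatives has optimal order when $\log(1/\delta)\le p$, even if every pair may be asked. The number of queries has optimal order when $\log(1/\delta)\ge L\log(pL)$. All constants depend only on $\rho$.

*Keywords:* Preference Elicitation, Persistent errors, Pairwise comparisons, Query complexity

## 1. Introduction

### 1.1. Motivation

A system that recommends an alternative on the basis of pairwise comparisons has to expect some wrong answers. Escamocher, Pourkhajouei, Toffano, Viappiani and Wilson [1] handle them by counting mistakes. They keep a finite sample of weights vectors, count the answers that each one contradicts, and stop when the vectors with nearly minimal counts agree on the best alternative.

Their correctness results are asymptotic, and assume that the sample contains a vector equivalent to the true one. Their termination proof also requires that a non-terminating run asks every query infinitely often, with each repetition more likely to be right than wrong.

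As they observe, a user who has answered a query wrongly is inclined to do so again. In the limiting case errors are *persistent*, and repetition yields no information at all. We ask how good a recommendation is then possible, and how many queries it takes.

### 1.2. Elicitation with Unreliable Answers

When alternatives have no attributes, noisy comparisons are well understood. Feige et al. [2] determine the cost of finding the best item when queries can usefully be repeated. For persistent errors, Braverman and Mossel [3] show that an order minimising the number of mistakes places each of $n$ items within $O(\log n)$ positions of its true place. Geissmann et al. [4] achieve this with $O(n\log n)$ comparisons for small error rates. These methods examine every item.

Linear structure can make this unnecessary. Kane et al. [5] show that a sorted sample allows inferences about many points outside it. Cohen-Addad et al. [6] use this idea to optimise a linear function with $O(k\log k\log n)$ noiseless comparisons, where $k$ is a geometric parameter of the alternatives. They also combine it with cutting planes. Zilberstein et al. [7] adapt the resulting sieve to preference elicitation.

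The closest work on persistent errors is that of Hopkins et al. [8], who make the inference method of [5] robust in the setting of active classification. Their bound is logarithmic in the inverse of the fraction of points left unclassified, so covering all but a few of $n$ points costs a factor $\log n$. It is also quadratic in the logarithm of the inverse probability of a wrong inference. Jamieson and Nowak [9] rank embedded objects under persistent errors by letting third objects vote on a comparison, with an average-case bound that depends on $n$. Chen and Wong [10] consider both random and persistent errors when searching a database for a user's best tuple.

### 1.3. Our Contribution

We show that, under persistent errors, neither the number of queries nor the quality of the recommendation needs to depend on the number of alternatives. To our knowledge this is the first such guarantee. For a weighted-average user and a fixed known $\rho<1/2$, the results are as follows.

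- **An algorithm** (Theorem 1). With probability $1-\delta$, at most $O(\log(1/\delta))$ alternatives beat the recommendation by more than $\varepsilon$. The expected number of queries is $O\big(pL(\log(1/\delta)+L\log(pL))\big)$, and no query is repeated. The result holds for every weights vector, without a prior or a finite approximation of the weights space.
- **A lower bound on queries** (Theorem 2). For $\rho>0$, $p\ge3$ and small $\varepsilon,\delta$, every algorithm needs $\Omega(p\log(1/\varepsilon)\log(1/\delta))$ queries, whatever fixed number of better alternatives it is allowed. This matches Theorem 1 when $\varepsilon\le1/p$ and $\log(1/\delta)\ge L\log(pL)$.
- **A lower bound on quality** (Theorem 3). For $\rho>0$, $\varepsilon\le1/p$ and $\log(1/\delta)\le p$, the order of the allowance cannot be improved, even by asking all pairs.

Section 2 gives the formal setting. Section 3 introduces our tools, Section 4 describes how queries are chosen, and Section 5 analyses the algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

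## 2. Problem Setting

### 2.1. Utility function

The system is given a non-empty list $A$ of $n$ alternatives, each described by a vector in $[0,1]^p$. Different alternatives may have the same vector. The user has an unknown weights vector $w^*$ in
$$\mathcal W=\Big\{w\in\mathbb R^p:\ w\ge0,\ \sum_i w(i)=1\Big\},$$
and the utility of $\alpha$ is $u(\alpha)=w^*\cdot\alpha$. The user's true preference is a strict total order $\succ$ on $A$ that ranks by utility and breaks ties in some fixed way.

### 2.2. User model

A query is an unordered pair of distinct alternatives. Each pair has a single answer, which the user gives whenever it is asked. The answer is *wrong* if it disagrees with $\succ$. The events that different pairs have wrong answers are mutually independent. Their probabilities are unknown and may vary from pair to pair, but are at most a known $\rho<1/2$.

### 2.3. Quality of a recommendation

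**Example 1.** *Let $A=\{(1,0),(0,1)\}$, with $w^*$ equal to $(0.9,0.1)$ or $(0.1,0.9)$, and with error probability $\rho$. There is only one query. For one of these two users, any algorithm loses utility $0.8$ with probability at least $\rho$.*

A guarantee that holds with high probability must therefore allow a few exceptions.

**Definition 1.** *The $\varepsilon$-rank of $\alpha\in A$ is*
$$\mathrm{rank}_\varepsilon(\alpha)=|\{\beta\in A: u(\beta)>u(\alpha)+\varepsilon\}|.$$

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $L=\lceil\log_2(2p/\varepsilon)\rceil$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\rho$ only. Running time counts arithmetic operations.

## 3. The Idea Behind Our Approach

We cannot check that $\alpha\succ\beta$ by asking again. However, a current estimate of $w^*$ predicts which other alternatives lie between $\alpha$ and $\beta$. By counting mistakes among these, we can either confirm the preference or obtain a reliable statement that contradicts the estimate. The second outcome shrinks a convex set of plausible weights vectors, so it cannot happen often. This lets us sort a sample with a constant number of tests per member, and the sorted sample gives evidence against many alternatives that are never shown.

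### 3.1. Look-ups

The algorithm has two stages, and both may want the same pair. We therefore give each pair an *owner*, chosen uniformly from the two stages, and a uniformly random *dummy answer*. When a stage *looks up* a pair, it receives the user's answer if it is the owner, and the dummy answer otherwise. The rest of the algorithm sees only the result.

Results are stored, so the user is asked each pair at most once. A pair is *fresh* if the current stage has not yet looked it up.

**Lemma 1.** *Conditional on all that the algorithm has seen, the results of the fresh pairs in the current stage are independent. Each is wrong with probability at most $\rho'=(1+\rho)/3<1/2$.*

*Proof:* The triples (user's answer, owner, dummy answer) of different pairs are independent. Given the algorithm's other random choices, a history is an intersection of events that each concern one triple. So conditioning preserves independence.

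The triple of a fresh pair is either unconditioned or, in Stage 2, conditioned on its Stage 1 result. That result has probability $1/2$ if Stage 2 is the owner, and at most $1$ otherwise. In all cases, therefore, the current stage is the owner with conditional probability at least $1/3$.

If it is the owner, the user's answer is unobserved and is wrong with probability at most $\rho$. Otherwise the result is an unobserved dummy answer. The error probability is thus at most $\frac13\rho+\frac23\cdot\frac12$. □

### 3.2. Counting mistakes in small groups

For a total order $\pi$ on a set whose pairs have all been looked up, let *mistakes*$(\pi)$ be the number of results that $\pi$ contradicts. The next lemma is a weak form of a result in [3]. We include a proof because our error probabilities are not all equal.

**Lemma 2.** *Fix $\gamma>0$, and look up all pairs of $s$ alternatives, these pairs being fresh. With probability tending to $1$ as $s\to\infty$, at a rate depending only on $\rho$ and $\gamma$, every order minimising mistakes places every alternative within $\gamma s$ of its true position.*

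*Proof:* Suppose an order differs from $\succ$ on $d$ pairs. It can be a minimiser only if at least half of these results are wrong. By Hoeffding's inequality [11], this has probability at most $\exp(-2(\frac12-\rho')^2d)$. A union bound over the $s!$ orders shows that, with probability tending to $1$, every minimiser has $d\le s^{3/2}$. The displacements of the alternatives sum to at most $2d$, so all but $2s^{3/4}$ of them are at most $s^{3/4}$.

Hoeffding's inequality and a union bound also give the following, with probability tending to $1$. For every $\alpha$ and every interval $I$ of the true order, at most $\rho'|I|+s^{3/4}$ results between $\alpha$ and $I$ are wrong.

Assume both events, and number positions from the best. Suppose that $\alpha$ has true position $i$, and position $j>i+\gamma s$ in a minimiser $\pi$. Let $I$ consist of the alternatives in true positions $i+1,\dots,j$. Let $I'$ consist of those in $\pi$-positions $i,\dots,j-1$. Both sets have size $j-i$, and the displacement bound gives
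$$|I\setminus I'|=|I'\setminus I|\le 2s^{3/4}+2(s^{3/4}+1)\le6s^{3/4}.$$
So $\alpha$ is reported to beat at least $(1-\rho')(j-i)-7s^{3/4}$ members of $I'$. For large $s$ this is more than half of them. Moving $\alpha$ to position $i$ then reduces the number of mistakes, a contradiction. The case $j<i-\gamma s$ is symmetric. □

Let $Z$ be a *reference set* of $m$ alternatives. The *height* of $\alpha$, which may or may not belong to $Z$, is
$$h_Z(\alpha)=|\{z\in Z:\alpha\succ z\}|/m.$$
Note that $h_Z(\alpha)>h_Z(\beta)$ implies $\alpha\succ\beta$.

To estimate heights, split $Z$ into groups with sizes in $[s,2s)$, where $s$ is a constant. For each group $G$, find an order of $G\cup\{\alpha\}$ that minimises mistakes, breaking ties by a fixed rule. The *score* $\sigma_Z(\alpha)$ is the total number of members of $Z$ placed below $\alpha$, divided by $m$. Computing one score takes $O(m)$ look-ups and time.

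Given a precision $\gamma$, to *scan* $Z$ is to score its members in random order until we have found $z^+$ with score at least $1-2\gamma$ and $z^-$ with score at most $2\gamma$. If either does not exist, it is chosen arbitrarily.

**Lemma 3.** *For each fixed $\gamma\in(0,1/20]$ there are constants $s$, $m_0$ and $\lambda>0$ with the following property. Let $|Z|=m\ge m_0$, and let $Z'$ consist of $Z$ and at most two other alternatives. Suppose that all pairs between $Z$ and $Z'$ are fresh. Then, with probability at least $1-e^{-\lambda m}$,*
$$|\sigma_Z(\alpha)-h_Z(\alpha)|\le\gamma\quad\text{for all }\alpha\in Z'.\tag{1}$$
*A scan takes $O(m)$ look-ups in expectation.*

*Proof:* Fix $\alpha$. Say that a group $G$ fails if its count is in error by more than $\gamma|G|/2$. By Lemma 2 we can choose $s$ so that this has probability at most $\gamma/8$.

Different groups use disjoint sets of pairs. So, with probability $1-e^{-\Omega(m)}$, at most a fraction $\gamma/4$ of the groups fail. These contain at most $\gamma m/2$ alternatives, and the error of the score is then at most $\gamma$. A union bound over $Z'$ gives (1).

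The members of $Z$ have heights $0,1/m,\dots,(m-1)/m$. Under (1), at least $\lfloor\gamma m\rfloor$ of them qualify as $z^+$, and likewise as $z^-$. A scan therefore computes $O(1/\gamma)+me^{-\lambda m}=O(1)$ scores in expectation. □

We take $\gamma=1/20$, except in the last step of Section 4.4.

### 3.3. The set $V$ of plausible weights vectors

Let $\tau>0$ be a small tolerance, fixed in Section 5.1, and put $\zeta=\tau/20$ and $\eta=4p\tau$. Let $B$ be the unit ball of the $\ell_1$ norm. We maintain a convex set $V$, initially $2B$. To *record* a statement $\alpha\succ\beta$ is to intersect $V$ with
$$\{w:w\cdot(\alpha-\beta)\ge-\zeta\}.$$
While all recorded statements are true, $V$ contains $w^*+\zeta B$.

Let $\bar c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $V$, and write $\mathrm{sd}(d)=\sqrt{d^\top\Sigma d}$. We use two standard facts about convex bodies, valid for $d\ne0$.

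- **(F1)** For $t\ge0$, at least a fraction $1/e-t$ of $V$ satisfies $(w-\bar c)\cdot d<-t\,\mathrm{sd}(d)$ [12].
- **(F2)** Every $w\in V$ satisfies $|(w-\bar c)\cdot d|\le(p+1)\,\mathrm{sd}(d)$ [13].

The algorithm uses estimates $c$ and $Q$, updated whenever $V$ changes, such that
$$|(c-\bar c)\cdot d|\le \mathrm{sd}(d)/20\ \text{ for all }d,\qquad \Sigma/2\preceq Q\preceq2\Sigma.\tag{2}$$
Until we discuss running time, the reader may take $c=\bar c$ and $Q=\Sigma$. Note that $|c\cdot d|\le3$ whenever $\|d\|_\infty\le1$. Define the norm
$$\|d\|_V=\sqrt{(c\cdot d)^2+d^\top Qd}.$$
A statement $\alpha\succ\beta$ is a *cut* if $\|\alpha-\beta\|_V>\tau$ and $c\cdot(\alpha-\beta)\le\zeta$.

**Lemma 4.**

*(i) $|w\cdot d|\le4p\|d\|_V$ for all $w\in V$.*

*(ii) Recording a cut multiplies the volume of $V$ by at most $5/6$. So, if all recorded statements are true, at most $k_1=\lceil6p\ln(2/\zeta)\rceil$ of them are cuts.*

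*(iii) Let $\xi>0$. If $w\cdot d\ge-\xi$ for all $w\in V$, and $c\cdot d\le\xi$, then $w\cdot d\le30p\xi$ for all $w\in V$.*

*Proof:* (i) By (F2) and (2), $|w\cdot d|\le|c\cdot d|+(p+1.05)\,\mathrm{sd}(d)$. Also $\mathrm{sd}(d)\le\sqrt2\|d\|_V$, and $1+\sqrt2(p+1.05)\le4p$.

(ii) Let $d=\alpha-\beta$. We claim that $\bar c\cdot d+\zeta\le\mathrm{sd}(d)/5$. If $c\cdot d\le-\zeta$, this follows from (2). Otherwise $|c\cdot d|\le\zeta$, so $\mathrm{sd}(d)^2\ge(\tau^2-\zeta^2)/2$ and $\mathrm{sd}(d)\ge0.7\tau$. Then
$$\bar c\cdot d+\zeta\le\tau/10+\mathrm{sd}(d)/20\le\mathrm{sd}(d)/5.$$
By (F1), the cut removes a fraction at least $1/e-1/5>1/6$ of $V$. With true statements, the volume stays at least $(\zeta/2)^p$ times its initial value, which bounds the number of cuts.

(iii) We may assume $d\neq0$. By (F1) and (2), some $w\in V$ has $w\cdot d<c\cdot d-\frac3{20}\mathrm{sd}(d)$. Hence $\mathrm{sd}(d)\le14\xi$. By (F2), every $w\in V$ has $w\cdot d\le\xi+14(p+1.05)\xi\le30p\xi$. □

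We say that $V$ *collapses* if more than $k_1$ cuts have been recorded, or if it no longer contains a translate of $\zeta B$. This cannot happen while all recorded statements are true.

### 3.4. Structure of algorithm

Initially all alternatives are *active*. Stage 1 moves some of them to a *pool* $P$, including all those it shows to the user. Its aim is the following property, for an integer $\kappa=O(\log(1/\delta))$.

**Definition 2.** *The pool $P$ is representative if, for every $\beta\in A\setminus P$, at least $\kappa$ members of $P$ have utility at least $u(\beta)-\varepsilon$.*

Stage 2 then looks for one of the $\kappa$ best members of $P$.

**Algorithm 1**

```
Stage 1:  THIN the active set                         (Section 4.2)
          for each of R rounds do
              repeat ATTEMPT until it succeeds        (Section 4.3)
Stage 2:  return SELECT(P)                            (Section 4.4)
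```

## 4. Query Selection

### 4.1. Testing a preference

The procedure $\mathrm{Test}(\alpha,\beta,Z)$ takes two alternatives and a reference set containing neither. It scans $Z$, scores $\alpha$ and $\beta$, and proceeds as follows.

1. Let $\alpha'=\alpha$ if $\sigma_Z(\alpha)\ge0.7$, and $\alpha'=z^+$ otherwise.
2. Let $\beta'=\beta$ if $\sigma_Z(\beta)\le0.3$, and $\beta'=z^-$ otherwise.
3. If $\|\alpha'-\alpha\|_V>\tau$, return the *objection* $\alpha'\succ\alpha$.
4. Otherwise, if $\|\beta'-\beta\|_V>\tau$, return the *objection* $\beta\succ\beta'$.
5. Otherwise, return the *confirmation* $\alpha'\succ\beta'$.

Reference sets always consist of active alternatives, and every alternative involved in a test goes to the pool. So active alternatives have taken part in no look-up, and Lemma 3 applies. We call the test *accurate* if (1) holds for $Z\cup\{\alpha,\beta\}$.

**Lemma 5.** *An accurate test returns a true statement. If this is a confirmation and $w^*\in V$, then at least half the members of $Z$ have utility at least $u(\beta)-\eta$.*

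*Proof:* The scan gives $\sigma_Z(z^+)\ge0.9$ and $\sigma_Z(z^-)\le0.1$. So in each possible statement the first alternative outscores the second by more than $0.1=2\gamma$. It therefore has greater height, and the statement is true.

For a confirmation, $h_Z(\beta')\le0.35$, so at least half of $Z$ has utility at least $u(\beta')$. By Lemma 4(i), $u(\beta')\ge u(\beta)-\eta$. □

### 4.2. Thinning

This step removes the dependence on $n$. It is an approximate counterpart of the grouping of solutions with equal value in [6]. It uses reference sets of size $m_1$, and starts with $V=2B$.

Divide the real line into intervals of length $\zeta$. A *bucket* is the set of active alternatives $\alpha$ for which $c\cdot\alpha$ lies in one of these intervals. Suppose that some bucket has at least $m_1+2$ members, including two with $\|\alpha-\beta\|_V>3\tau$. Then run $\mathrm{Test}(\alpha,\beta,Z)$ on $m_1$ other members of that bucket, record the statement returned, and recompute the buckets. Repeat while such a bucket exists.

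Finally, in each bucket with at least $m_1+2$ members, keep $m_1+1$ of them active and *discard* the rest. If $V$ collapses during thinning, stop and recommend any alternative.

### 4.3. Sieving

The sieve follows the sample-and-infer scheme of [5, 6]. Since an inference may be wrong, we use multiplicative weights [14] in place of elimination. Each active alternative has a number of *strikes*, initially zero, and has *mass* $2^{-\text{strikes}}$.

For a vector $v$, the *$v$-order* sorts alternatives by decreasing $v\cdot\alpha$, with ties broken by position in the input list. An *attempt* uses $M$ draws and reference sets of size $m$, and has three steps.

**Step 1 (remove heavy alternatives).** Let $T$ be the total active mass, and let $H=1000Mm$. Move every active alternative of mass greater than $T/H$ to the pool. If the remaining mass is at most $T/2$, the attempt succeeds at once. Otherwise let $\mu$ be the probability distribution proportional to the remaining masses. It satisfies $\mu(\alpha)\le2/H$ for all $\alpha$, and stays fixed during the attempt.

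**Step 2 (build a chain).** Reset $V$ to $2B$, and start with an empty list, called the *chain*. Do the following $M$ times.

- Draw $x$ from $\mu$, independently of the past. *Skip* this draw if $x$ is no longer active. Also skip it if, for some chain member, fewer than $m$ active alternatives lie strictly between that member and $x$ in the $c$-order.
- Otherwise move $x$ to the pool. Consider the place just before the first chain member that follows $x$ in the $c$-order, or the end of the chain if there is none. The left neighbour $y$ of this place precedes $x$ in the $c$-order, and the right neighbour $y'$ follows $x$.
- Run $\mathrm{Test}(y,x,Z)$ and $\mathrm{Test}(x,y',Z')$, omitting a test if the neighbour does not exist. Each reference set consists of $m$ active alternatives lying between the two arguments in the $c$-order.
- If there is an objection, record just one objection. Otherwise record the confirmations, and insert $x$ in the chain at this place.

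By the choice of reference sets, every objection is a cut. If $V$ collapses, or if the final chain has fewer than two members, the attempt fails.

**Step 3 (give strikes).** Let $\xi=3M\eta$. Round each coordinate of the final $c$ to the nearest multiple of $\xi/p$, giving $\hat c$. Delete the first member of the chain, and sort the others in the $\hat c$-order. Call the resulting list $Y$.

Let $z_0$ be the first member of $Y$, and let $G_0=(\varepsilon/4)^2I$. Given $z_j$ and $G_j$, put
$$E_j=\{x:(x-z_j)^\top G_j^{-1}(x-z_j)\le1\}.$$
If some member of $Y$ after $z_j$ lies outside $E_j$, let $z_{j+1}$ be the first such member, and continue with
$$d_{j+1}=z_j-z_{j+1},\qquad G_{j+1}=G_j+d_{j+1}d_{j+1}^\top.$$
We call $z_0,z_1,\dots$ the *skeleton*, and $E=\bigcup_jE_j$ the *region*. By construction, $Y\subseteq E$.

If $\mu(E)\ge1/2$, the attempt succeeds and every active alternative in $E$ receives a strike. Otherwise it fails. Every successful attempt multiplies the total active mass by at most $3/4$, and no attempt increases it.

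### 4.4. Choosing from the pool

We first describe how to reduce a set of $N_0$ alternatives to a *shortlist*, using integer constants $a$ and $b=16a$. As in the tournament of [2], the effort spent on each alternative varies with the step.

Let $N_{i+1}=\lfloor N_i/2\rfloor$, and let $J$ be the first index with $N_J\le b$. In step $i=0,\dots,J-1$, choose from the $N_i$ survivors a uniformly random reference set of size
$$r_i=a\min(i+1,J-i).$$
Score the other survivors, and keep the $N_{i+1}$ of them with the highest scores. The reference set is dropped, so all pairs of survivors remain fresh.

If $|P|\le\kappa$, the procedure SELECT returns any member of $P$. Otherwise it assigns each member independently and uniformly to one of $\kappa$ parts, and computes a shortlist for each part. It scans the union of the shortlists with precision $\gamma=1/(24b)$, and returns $z^+$. If the union is too small for Lemma 3, it returns any member.

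## 5. Analysis of the Algorithm

### 5.1. Preliminaries and parameters

We begin with Stage 2, which determines $\kappa$.

**Proposition 1.** *For a suitable constant $a$ and a suitable $\kappa=O(\log(1/\delta))$, SELECT returns one of the $\kappa$ best members of $P$ with probability at least $1-\delta/2$. It makes $O(|P|)$ look-ups in expectation.*

*Proof:* We first show that a shortlist contains the best alternative of its part with probability at least $1/2$. If this alternative is lost in step $i$, one of three events has occurred.

(a) *It was put in the reference set.* With $j=J-i$ we have $N_i\ge b2^{j-1}$. So this has probability $r_i/N_i\le aj/(b2^{j-1})$, and these bounds sum to at most $4a/b=1/4$. They also show that $r_i\le N_i/16$, so the step is well defined.

(b) *Its score was below $0.95$.* Its height is $1$, so this has probability at most $e^{-\lambda r_i}$.

(c) *At least $N_{i+1}$ other alternatives scored at least $0.95$.* If $b\ge40$, at least $N_i/5$ of these are outside the best $\lceil N_i/4\rceil$ survivors. Any given alternative outside that set beats at most three quarters of the survivors. By Hoeffding's inequality for sampling without replacement, its height reaches $0.9$ with probability at most $e^{-0.045r_i}$. Lemma 3 and Markov's inequality then bound the probability of (c) by $5(e^{-0.045r_i}+e^{-\lambda r_i})$.

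Each multiple of $a$ occurs at most twice among the $r_i$. So for large $a$, events (b) and (c) have total probability at most $1/4$ over all steps, as required. The cost of a shortlist is $O(\sum_iN_ir_i)=O(N_0)$.

Call the $\kappa$ best members of $P$ *good*. The expected number of parts with a good member is at least $(1-1/e)\kappa$. By the bounded differences inequality, there are at least $\kappa/2$ such parts with probability $1-e^{-\Omega(\kappa)}$.

The parts use disjoint sets of pairs. So, with probability $1-e^{-\Omega(\kappa)}$, the union $Z$ of the shortlists has at least $\kappa/8$ good members. Also $|Z|\le b\kappa$, and all its pairs are fresh.

In that case Lemma 3 gives $h_Z(z^+)\ge1-3\gamma$ with probability $1-e^{-\Omega(\kappa)}$. The position of $z^+$ in $Z$ is then at most $3\gamma|Z|\le\kappa/8$, so $z^+$ is good. Taking $\kappa$ to be a large enough multiple of $\log(1/\delta)$ completes the proof. □

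Let $k_2$ be one more than the largest integer $j$ with $2^j\le(1+16j/\varepsilon^2)^p$, so that $k_2=O(pL)$. Set
$$M=C_0pL,\qquad \tau=\frac{\varepsilon}{400p^2M^2},\qquad\text{so that}\quad\eta=\frac{\varepsilon}{100pM^2}.$$
The integer constant $C_0$ is chosen so large that
$$k_1+1\le\frac M{10},\qquad k_2\le\frac M{10},\qquad \Big(\frac{7p}{\xi}\Big)^p\Big(\frac{eM}{k_2}\Big)^{k_2}e^{-0.08M}\le\frac1{10}.\tag{3}$$
This is possible because $k_2$ does not depend on $C_0$, while $k_1$ and $p\ln(7p/\xi)$ are $O(p(L+\log C_0))$.

With $C_1$ a sufficiently large constant, the remaining parameters are
$$m_1=\kappa+\lceil C_1\ln(M/\delta)\rceil,\qquad n_1=121(m_1+1)/\tau,$$
$$R=\lceil10\log_2n_1\rceil,\qquad m=\Big\lceil C_1\Big(\ln M+\frac{\kappa+\ln(1/\delta)}R\Big)\Big\rceil.$$

### 5.2. What thinning achieves

**Proposition 2.** *Thinning runs at most $k_1+1$ tests. With probability at least $1-\delta/4$, it ends without collapse, at most $n_1$ alternatives remain active, and each discarded alternative has utility within $\varepsilon/2$ of each of at least $\kappa$ active alternatives.*

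*Proof:* Every statement returned concerns two members of one bucket, whose values under $c$ differ by at most $\zeta$. Their distance in $\|\cdot\|_V$ exceeds $\tau$. For an objection this holds by definition, and for a confirmation it follows from $\|\alpha-\beta\|_V>3\tau$. So every statement is a cut, and there are at most $k_1+1$ tests.

All tests are accurate with probability at least $1-(k_1+1)e^{-\lambda m_1}\ge1-\delta/4$. In that case $V$ does not collapse and contains $w^*$.

Since $|c\cdot\alpha|\le3$, at most $121/\tau$ buckets are non-empty, which gives the bound $n_1$. A bucket from which we discard has diameter at most $3\tau$. By Lemma 4(i), its utilities differ by at most $3\eta\le\varepsilon/2$. It retains $m_1+1\ge\kappa$ active members. □

### 5.3. What one attempt achieves

Call an attempt *accurate* if all its tests are accurate.

**Proposition 3.** *Suppose that $x$ receives a strike in an accurate attempt. Then at least $m/2$ of the alternatives moved to the pool in that attempt have utility at least $u(x)-\varepsilon/2$.*

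*Proof:* By Lemma 5, $w^*\in V$ throughout the attempt. Let $y,y'$ be consecutive members of the final chain. When they became adjacent, a confirmation $\alpha'\succ\beta'$ was recorded, with $\alpha'$ and $\beta'$ within distance $\tau$ of $y$ and $y'$ in the norm of that moment. Since $V$ only shrinks, Lemma 4(i) shows that every $w$ in the final $V$ satisfies
$$w\cdot(y-y')\ge-\zeta-2\eta\ge-3\eta.$$
Summing along the chain, $w\cdot(y-y')\ge-\xi$ for all such $w$ whenever $y$ is anywhere before $y'$ in the chain.

We claim that
$$u(y')-u(y)\le30p\xi\quad\text{whenever $y$ is before $y'$ in }Y.\tag{4}$$
This is immediate if $y$ is also before $y'$ in the chain. Otherwise $d=y'-y$ satisfies $w\cdot d\ge-\xi$ on $V$. Also $\hat c\cdot d\le0$, so $c\cdot d\le\xi$. Lemma 4(iii) then gives (4).

Let $x\in E_j$. By the Cauchy–Schwarz inequality and $\|w^*\|_2\le1$,
$$u(x)-u(z_j)\le\sqrt{w^{*\top}G_jw^*}\le\frac\varepsilon4+\sum_{i=1}^j|w^*\cdot d_i|.$$
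By (4), $|w^*\cdot d_i|\le u(z_{i-1})-u(z_i)+60p\xi$. The sum telescopes, giving
$$u(x)\le u(z_0)+\varepsilon/4+60p\xi j.\tag{5}$$

We bound $j$ by the determinant argument familiar from linear bandits [15]. Since $d_i^\top G_{i-1}^{-1}d_i>1$, each step at least doubles the determinant. Since $\|d_i\|_2^2\le p$,
$$2^j(\varepsilon/4)^{2p}\le\det G_j\le(\operatorname{tr}G_j/p)^p\le\big((\varepsilon/4)^2+j\big)^p.$$
Hence every skeleton has at most $k_2\le M/10$ members. The last term of (5) is therefore at most $18pM^2\eta=0.18\varepsilon$.

Finally, $z_0$ is not the first member of the chain, so it was the second argument of a test that returned a confirmation. By Lemma 5, at least $m/2$ members of that test's reference set have utility at least $u(z_0)-\eta$. This is at least $u(x)-\varepsilon/2$, because $\eta\le0.01\varepsilon$. □

The next proof uses a sample compression argument [16]. Sorting by the rounded vector $\hat c$ saves us from counting the possible orders of the skeleton.

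**Proposition 4.** *Conditional on any history, an attempt is inaccurate with probability at most $2Me^{-\lambda m}$, and succeeds with probability at least $0.7$. It moves $O(Mm)$ alternatives to the pool, and makes $O(Mm)$ look-ups in expectation.*

*Proof:* Step 1 moves at most $H$ alternatives, and Step 2 runs at most $2M$ tests. With Lemma 3, this proves everything except the success probability. For that, assume that Step 1 does not already succeed. We exclude three events, each of probability at most $1/10$.

The first event is that the attempt is inaccurate. Its probability is at most $2Me^{-\lambda m}\le1/10$.

The second is that more than $M/10$ draws are skipped. Before any draw, at most $M(2m+1)$ members of the support of $\mu$ are inactive. Each chain member causes at most $2m$ active alternatives to be skipped if drawn. So a draw is skipped with probability at most $5Mm\cdot2/H=1/100$, and Markov's inequality applies.

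To define the third event, fix a possible value of $\hat c$ and a non-empty set $I\subseteq\{1,\dots,M\}$ with $|I|\le k_2$. Sort the draws indexed by $I$ in the $\hat c$-order, treat them as a skeleton, and let $E(\hat c,I)$ be the resulting region. The other draws are independent of this region. If its measure under $\mu$ is below $1/2$, the probability that at least $0.7M$ of them fall in it is at most $e^{-0.08M}$, by Hoeffding's inequality.

The third event is that some region $E(\hat c,I)$ has measure below $1/2$ and yet contains that many of the other draws. There are at most $(7p/\xi)^p(eM/k_2)^{k_2}$ choices of $(\hat c,I)$, so (3) bounds its probability.

Suppose that none of the three events occurs. Then $V$ does not collapse, and at most $k_1$ draws meet an objection. So $|Y|\ge M-M/10-k_1-1\ge0.8M$. The region $E$ has the form $E(\hat c,I)$, and it contains at least $|Y|-k_2\ge0.7M$ draws outside $I$. Hence $\mu(E)\ge1/2$, and the attempt succeeds. □

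### 5.4. The main guarantee

**Theorem 1.** *Fix $\rho<1/2$, and assume the user model of Section 2. For every list $A$ of alternatives in $[0,1]^p$, every $w^*\in\mathcal W$ and all $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 has the following properties.*

*(i) With probability at least $1-\delta$, its recommendation has $\varepsilon$-rank less than $\kappa=O(\log(1/\delta))$.*

*(ii) It never repeats a query, and its expected number of queries is*
$$O\Big(pL\big(\log(1/\delta)+L\log(pL)\big)\Big).$$

*(iii) It can be implemented in expected time polynomial in $n$, $p$, $L$ and $\log(1/\delta)$.*

*Proof:* (i) Call a round *bad* if its successful attempt is inaccurate. By Proposition 4, conditional on the past, this has probability at most
$$\sum_{i\ge0}0.3^i\cdot2Me^{-\lambda m}\le3Me^{-\lambda m}.$$
So the probability that at least $R/10$ rounds are bad is at most $2^R(3Me^{-\lambda m})^{R/10}$. This is at most $\delta/4$ when $C_1$ is large.

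Assume that fewer than $R/10$ rounds are bad, and that the conclusions of Propositions 1 and 2 hold. Together these have probability at least $1-\delta$. We show that $P$ is representative.

Let $x$ be active at the end of Stage 1. Its mass is at most $n_1(3/4)^R$, so its number of strikes is at least
$$R\log_2(4/3)-\log_2n_1\ge0.3R.$$
At least $0.2R$ of these strikes come from accurate attempts. Different attempts move different alternatives to the pool. So, by Proposition 3, at least $Rm/10\ge\kappa$ members of $P$ have utility at least $u(x)-\varepsilon/2$.

Now let $\beta$ have been discarded, and consider the $\kappa$ alternatives given for it by Proposition 2. If all of them end in $P$, they satisfy Definition 2 for $\beta$. Otherwise one of them, say $x$, is still active. Then $u(x)\ge u(\beta)-\varepsilon/2$, and the $\kappa$ pool members just found for $x$ satisfy the definition for $\beta$.

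Thus $P$ is representative. The recommendation $\alpha$ is one of the $\kappa$ best members of $P$, so it is at least as good as the worst of any $\kappa$ members. It follows that $u(\alpha)\ge u(\beta)-\varepsilon$ for every $\beta\notin P$. Fewer than $\kappa$ members of $P$ are preferred to $\alpha$, so $\mathrm{rank}_\varepsilon(\alpha)<\kappa$.

(ii) By Section 3.1 no query is repeated, and the number of queries is at most the number of look-ups. The expected number of attempts is at most $R/0.7$. By Lemma 3 and Propositions 2 and 4, both the expected size of $P$ and the expected number of look-ups in Stage 1 are
$$O(Mm_1+RMm)=O\big(M(R\log M+\log(1/\delta))\big).$$
By Proposition 1, the same bound holds for Stage 2.

Here $R=O(L+\log\log(4/\delta))$ and $\log M=O(\log(pL))=O(L)$. Also
$$\log\log(4/\delta)\cdot\log M\le(\log\log(4/\delta))^2+(\log M)^2.$$
So $R\log M=O(L\log(pL)+\log(1/\delta))$, which gives the stated bound.

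(iii) Mistakes are minimised only over groups of constant size. The random choices of Section 3.1 can be made on demand, and collapse can be checked by linear programming.

It remains to compute $c$ and $Q$. For $V=2B$ they are explicit. Otherwise $V$ lies in $2B$ and contains a known translate of $\zeta B$. The rounding algorithm of Kannan, Lovász and Simonovits [17] then gives estimates satisfying (2), with any prescribed failure probability $\theta$, in time polynomial in $p$, the number of constraints, $\log(1/\zeta)$ and $\log(1/\theta)$.

Each such computation follows a test. We take $\theta=e^{-|Z|}$, where $Z$ is that test's reference set, and count a failure as making the test inaccurate. This changes only the constants $\lambda$ and $m_0$ in the analysis. □

When there are enough nearly optimal alternatives, the rank guarantee becomes a guarantee on lost utility.

**Corollary 1.** *In the setting of Theorem 1, suppose that at least $\kappa$ alternatives have utility within $\varepsilon$ of the maximum. Then, with probability at least $1-\delta$, the recommendation has utility within $2\varepsilon$ of the maximum.*

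*Proof:* A recommendation that lost more than $2\varepsilon$ would have $\varepsilon$-rank at least $\kappa$. □

## 6. Limits on Any Approach

In this section every answer is wrong with probability exactly $\rho\in(0,1/2)$. Algorithms may be randomised, and their computation is unrestricted.

### 6.1. The number of queries

We construct $\Omega(p\log(1/\varepsilon))$ alternatives, any one of which can move to the top without disturbing the order of the others. The use of several scales in three dimensions follows the examples of [5].

**Theorem 2.** *Let $p\ge3$, $\varepsilon<1/128$ and $\delta\le1/4$, and let $K\ge0$ be any integer. Suppose that, for every $A$ and $w^*$, an algorithm achieves $\varepsilon$-rank at most $K$ with probability at least $1-\delta$. Then, on some instance, it asks $\Omega(p\log(1/\varepsilon)\log(1/\delta))$ queries in expectation. The constant does not depend on $K$.*

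*Proof:* Let $J$ be the largest integer with $16\cdot8^JJ^4<1/\varepsilon$, so that $J=\Theta(\log(1/\varepsilon))$. Let $q=\lfloor p/3\rfloor$ and $N=2\cdot8^JJ^2$. Split the first $3q$ coordinates of $v\in\mathbb R^p$ into blocks $v_1,\dots,v_q$ of three coordinates each, and write $|v_r|$ for the sum of the entries of $v_r$.

For $1\le r\le q$ and $1\le j\le J$, define the linear forms
$$f_j(x,y,z)=\frac{8^j}{N}\Big(\big(j^2-\tfrac12\big)x-2jy+z\Big),\qquad \ell_{r,j}(v)=f_j(v_r)+2\sum_{r'<r}|v_{r'}|.$$
The coefficients of $f_j$ lie in $[-1,1]$. Identifying forms with vectors, set
$$\alpha_0=\tfrac12\mathbf 1,\qquad\alpha_{r,j}=\tfrac12\mathbf 1-\tfrac14\ell_{r,j}.$$
These lie in $[0,1]^p$. Let $A$ contain $K+1$ copies of each, with ties between copies broken in the same way for all users.

For $0\le i\le J$, let $v^{r,i}$ have block $r$ equal to $(1,i,i^2)$, every other block equal to $(1/(qN),0,0)$, and any remaining coordinates zero. Its entries sum to at most $4J^2$. Let $w^{r,i}\in\mathcal W$ be its normalisation. We have
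$$f_j(1,i,i^2)=\frac{8^j}N\Big((j-i)^2-\tfrac12\Big).$$
This is positive for $j\ne i$. It is also increasing over $j\in\{1,\dots,J\}\setminus\{i\}$, because the bracket falls by a factor of at most $7$ between successive such indices.

Since $f_j(v_r)\le|v_r|$ for $v\ge0$, the second term of $\ell_{r,j}$ keeps different blocks in order. So the user $w^{1,0}$ ranks $\alpha_0$ first, followed by the $\alpha_{r,j}$ in lexicographic order. For $i\ge1$, the user $w^{r,i}$ has the same order on all vectors except $\alpha_{r,i}$.

For $i\ge1$ we have $\ell_{r,i}(v^{r,i})\le-4/N+2/N=-2/N$. So, under $w^{r,i}$, the vector $\alpha_{r,i}$ beats every other vector by at least $1/(8NJ^2)>\varepsilon$. Under $w^{1,0}$ the same holds for $\alpha_0$, because $\ell_{1,1}(v^{1,0})=4/N$. As each vector has $K+1$ copies, the algorithm must return a copy of $\alpha_0$ with probability at least $1-\delta$ under $w^{1,0}$, and at most $\delta$ under each $w^{r,i}$ with $i\ge1$.

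We may assume that no query is repeated. Let $T_{r,i}$ be the expected number of queries involving a copy of $\alpha_{r,i}$ under $w^{1,0}$. Only these queries can have different answer distributions under $w^{1,0}$ and $w^{r,i}$. Each contributes relative entropy at most $D=(1-2\rho)\ln\frac{1-\rho}\rho$. The chain rule and the data processing inequality, as in [18, Lemma 1], give
$$D\,T_{r,i}\ge(1-2\delta)\ln\frac{1-\delta}\delta=\Omega(\log(1/\delta)).$$
Sum over the $qJ$ pairs $(r,i)$ with $i\ge1$. Each query is counted at most twice, and the result follows. □

**Corollary 2.** *Fix $\rho\in(0,1/2)$. Let $p\ge3$, let $\varepsilon\le1/p$ with $\varepsilon<1/128$, and let $\log(1/\delta)\ge L\log(pL)$. The optimal worst-case expected number of queries for achieving $\varepsilon$-rank less than $\kappa$, with probability at least $1-\delta$, is $\Theta(p\log(1/\varepsilon)\log(1/\delta))$.*

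*Proof:* Here $L=O(\log(1/\varepsilon))$, so the bounds of Theorems 1 and 2 agree. □

### 6.2. The number of better alternatives

**Theorem 3.** *Let $0\le K\le p-2$ be an integer, and let $\varepsilon\le1/p$. For every algorithm, however many queries it asks, there is an instance on which its recommendation has $\varepsilon$-rank greater than $K$ with probability at least*
$$\frac1{K+2}\Big(\frac\rho{1-\rho}\Big)^{K+1}.$$

*Proof:* Let $A$ consist of the unit vectors $e_1,\dots,e_{K+2}$, and let $w^0$ be a user who ranks them strictly in this order. Under $w^0$, some $e_j$ is recommended with probability at least $1/(K+2)$.

Let $w^j$ give weight zero to criterion $j$. Let it give the other $K+1$ of these criteria strictly decreasing weights, all greater than $1/p$. This is possible because $K+1<p$. Under $w^j$ we have $\mathrm{rank}_\varepsilon(e_j)=K+1$.

The two users disagree on at most $K+1$ pairs. So the probability of any complete table of answers under $w^j$ is at least $(\rho/(1-\rho))^{K+1}$ times its probability under $w^0$. The same factor applies to the probability of recommending $e_j$. □

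Thus, for $\varepsilon\le1/p$, failure probability $\delta$ forces $K+1=\Omega(\min\{p,\log(1/\delta)\})$.

## 7. Conclusions and Discussion

We have shown that counting mistakes can support strong guarantees without any repetition of queries. For a weighted-average user with independent persistent errors, a number of queries nearly linear in the number of criteria suffices, however long the list of alternatives. In the range of Theorem 3, the rank guarantee has the same worst-case order as is possible when every pair is asked. In the range of Corollary 2, the number of queries has optimal order too.

The results have limits. For constant $\delta$ and $\varepsilon\le1/p$, our upper and lower bounds on queries differ by a factor $L\log(pL)$. The constants are large, and we have not optimised their dependence on $\rho$ or tested the algorithm experimentally. The algorithm needs an explicit list of alternatives and an upper bound on the error rate. Unlike the query strategies of [1], it may show the user alternatives that already appear suboptimal, because these serve as references for other comparisons.

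Two natural further steps are to close the gap at constant confidence, and to allow errors that are correlated across pairs sharing an alternative.
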